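\documentclass{article}
\usepackage{fullpage,hyperref,amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\langle M\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tG}{\widetilde{\mathcal{G}}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ty}[1]{\mathsf{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Post}{Post}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}
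\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Natural Operations on Homogeneous Templates Induce\\ Exactly Five Orders on Path-Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Path-complete stability certificates can be compared by means of the sum, max and min lifts, which exploit three closure properties of the template of Lyapunov functions. We determine what all the other natural closure properties yield, for linear switching systems and closed cones of homogeneous functions. An operation is called natural if it preserves Lyapunov inequalities along linear maps; it need not be pointwise, symmetric, associative or smooth. We prove that every family of natural operations induces one of exactly five orders on strongly connected path-complete graphs. The order is identified by a concavity test in dimension one. We then consider a single template, stable under direct sums and restrictions and subject to a compactness condition, but with no prescribed operation. The comparisons that survive the addition of two neutral modes again form one of the five orders. For such templates we deduce that the validity of a lift forces a closure property. In particular, for norms, the max lift is valid if and only if the template is closed under maximum, and the min lift if and only if it is closed under infimal convolution.
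\end{abstract}

\section{Introduction}

A discrete-time \emph{linear switching system} is a recursion
\begin{equation}\label{eq:system}
x(k+1)~=~A_{\sigma(k)}x(k),
\end{equation}
in which an arbitrary signal $\sigma$ selects one of the matrices $A_1,\dots,A_M\in\R^{n\times n}$ at each step. Many stability tests for~\eqref{eq:system} are \emph{path-complete} criteria \cite{AJPR}. One chooses a labeled graph, whose edges stand for Lyapunov inequalities, and a \emph{template}, from which one function per node has to be picked. Since \cite{AJPR}, a central problem has been to decide when one graph gives a less conservative test than another.

If the answer must hold for all templates, it is given by simulation between the graphs \cite{PJ}. Particular templates allow more comparisons. Debauche, Della Rossa and Jungers \cite{DDJ} traced this to \emph{closure properties}. They associated a transformation of graphs, or \emph{lift}, with addition, maximum and minimum, and proved that each lift is valid for the templates closed under its operation. They later showed that each of the three lifts captures all the comparisons shared by these templates \cite{DDJ22,DDJ23}. A linear programming test for comparisons by conic combinations had been given in \cite{PAAJ}. Lifts that use the dynamics are studied in \cite{DDJ,JJ}, and lifts designed to refine a graph in \cite{NJ}.

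These results treat one operation at a time, whereas the notion of closure in \cite{DDJ} allows arbitrary operations. That paper also contains a suggestive observation. Dual and primal copositive norms are closed under inverse summation and infimal convolution, respectively. These two operations are not pointwise, and yet they lead back to the sum lift and the min lift. Two questions arise. \emph{Which lifts can closure properties produce? Conversely, does the validity of a lift force a closure property?}

We answer both questions for closed cones of homogeneous functions and for \emph{natural} operations, those that preserve Lyapunov inequalities along linear maps. The graph $\tG$ with which a given graph $\cG$ is compared is assumed strongly connected, as in \cite{DDJ}.
\begin{itemize}
\item For every family of natural operations, the comparisons shared by the templates closed under the family are exactly the simulations by one of
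\[
\cG,\qquad \cG^{\oplus},\qquad \cG_{\max},\qquad \cG_{\min},\qquad (\cG_{\max})_{\min}.
\]
The action of the operations in dimension one tells which (Theorem~\ref{thm:main}).
\item Consider a single \emph{standard} template, meaning one that is stable under direct sums and restrictions and satisfies a compactness condition. Quadratic forms, sums of squares and copositive norms are examples. The comparisons that survive the addition of two neutral modes are again the simulations by one of these five lifts (Theorem~\ref{thm:fixed}).
\item For standard templates, this gives a converse to the validity theorem of \cite{DDJ}, and a description of all valid lifts that respect neutral modes (Corollaries~\ref{cor:converse} and~\ref{cor:lifts}). Four of the five orders are decidable in polynomial time, and the remaining one is NP-complete (Corollary~\ref{cor:complexity}).
\end{itemize}

The main difficulty is to extract a usable operation from an arbitrary one. We show that a family of operations either generates the maximum in dimension one or obeys a uniform concavity bound. If a nontrivial family generates neither the maximum nor the minimum there, we show that it generates symmetric operations of every arity, in all dimensions at once.

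Several ideas come from other fields. On norms, natural operations are finite-dimensional exact interpolation functors, and their action in dimension one is the characteristic function of the functor \cite{AG,BK}. The concavity dichotomy is an analogue of the relation between $q$-concavity and the absence of $\ell^\infty_n$ in Banach lattices \cite[Section 1.f]{LT}; we prove it directly. Symmetric operations are obtained by the normal structure argument of Brodskii and Milman \cite{BM}. Recovering operations from the solvability of constraints is the polymorphism method of constraint satisfaction \cite{Jea}, where set operations correspond to arc consistency \cite{FV} and symmetric operations to linear programming \cite{KOTYZ}.

Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:operations} classifies families of operations, and Section~\ref{sec:fixed} applies the classification to a fixed template.\\

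\noindent\textbf{Notation:} We write $\M=\{1,\dots,M\}$. The vectors $\be_j$ form the canonical basis, $\one$ is the all-ones vector, and $\one_X$ is the indicator vector of a set $X$. Inequalities, exponentials and logarithms of vectors are understood entrywise.

\section{Preliminaries}\label{sec:prelim}

A \emph{graph} on $\M$ is a pair $\cG=(S,E)$ with $E\subseteq S\times S\times\M$. All graphs are finite, except the sum lift defined below. A graph is \emph{path-complete} if every finite word on $\M$ labels one of its paths. It \emph{simulates} $\tG=(\tS,\tE)$ if some map $R:\tS\to S$ sends each edge $(c,d,i)\in\tE$ to an edge $(R(c),R(d),i)\in E$.

All the results hold in each of the following two settings.
\begin{itemize}
\item In the \emph{general setting}, $\cL$ is the set of real matrices of all shapes. The set $\cH_n$ consists of the continuous $V:\R^n\to\R$ that are positive outside the origin and satisfy $V(\lambda x)=|\lambda|V(x)$.
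\item In the \emph{positive setting}, $\cL$ is the set of nonnegative matrices of all shapes. The set $\cH_n$ consists of the absolute norms, that is, the norms with $V(x)=V(|x|)$.
\end{itemize}
A positive definite form of degree $2r$ is identified with its $2r$-th root, which does not affect Lyapunov inequalities. The primal and dual copositive norms of \cite{DDJ} are the weighted $\ell^1$ and $\ell^\infty$ norms of the positive setting. We equip $\cH_n$ with the metric
\[
\dist(V,W)~:=~\max_{x\neq0}\,\left|\log V(x)-\log W(x)\right|.
\]
For $V\in\cH_n$ and $V'\in\cH_{n'}$, we write $A:V\to V'$ if $A\in\cL$ has size $n'\times n$ and $V'(Ax)\le V(x)$ for all $x$.

\begin{defn}[Templates and their order]
A \emph{template} $\cV$ is a sequence of nonempty closed sets $\cV_n\subseteq\cH_n$, $n\ge1$, each invariant under multiplication by positive scalars. A \emph{system} is a tuple $\cA=(A_1,\dots,A_M)$ of $n\times n$ matrices in $\cL$. A tuple $V\in\cV_n^S$ is \emph{admissible} for $\cG$ and $\cA$ if $A_i:V_a\to V_b$ for all $(a,b,i)\in E$. We write $\cG\le_{\cV}\tG$ if every system with an admissible tuple in $\cV$ for $\cG$ also has one for $\tG$. Finally,
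\[
\rho_{\cV,\cG}(\cA)~:=~\inf\{\gamma>0\mid \text{some tuple in $\cV$ is admissible for $\cG$ and $\cA/\gamma$}\}.
\]
\end{defn}

In the notation of \cite{DDJ}, this order is $\le_{\cV,\cL}$. For path-complete $\cG$, the number $\rho_{\cV,\cG}(\cA)$ is the usual upper bound on the joint spectral radius. It does not change when a cone of functions is replaced by its closure, so closedness is no restriction in statements about these bounds. Simulation implies $\cG\le_\cV\tG$, which in turn implies $\rho_{\cV,\tG}\le\rho_{\cV,\cG}$ on all systems. Note that $\cV_1$ always consists of the positive multiples of $|\cdot|$.

\begin{defn}[The five lifts]\label{def:lifts}
The following graphs are associated with $\cG=(S,E)$ in \cite{DDJ}.
\begin{enumerate}[label=(\alph*)]
\item The nodes of $\cG^{\oplus T}$ are the multisets of $T$ elements of $S$. There is an $i$-edge from one multiset to another if they can be enumerated as $a_1,\dots,a_T$ and $b_1,\dots,b_T$ with all $(a_j,b_j,i)\in E$. The \emph{sum lift} $\cG^\oplus$ is the disjoint union of these graphs over $T\ge1$.
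\item The nodes of $\cG_{\max}$ are the nonempty subsets of $S$. The triple $(X,Y,i)$ is an edge if every node of $Y$ receives an $i$-edge from $X$.
\item The graph $\cG_{\min}$ has the same nodes. The triple $(X,Y,i)$ is an edge if every node of $X$ sends an $i$-edge to $Y$.
\end{enumerate}
We set
\[
L_{\ty{triv}}(\cG)=\cG,\quad L_{\ty{sum}}(\cG)=\cG^\oplus,\quad L_{\ty{max}}(\cG)=\cG_{\max},\quad L_{\ty{min}}(\cG)=\cG_{\min},\quad L_{\ty{full}}(\cG)=(\cG_{\max})_{\min}.
\]
\end{defn}

\begin{lem}\label{lem:chain}
The graph $\cG^\oplus$ simulates $\cG$, and both $\cG_{\max}$ and $\cG_{\min}$ simulate $\cG^\oplus$. If $\cG$ is path-complete, then $(\cG_{\max})_{\min}$ simulates every graph on the same alphabet.
\end{lem}
\begin{proof}
For the first claim take $T=1$. For the second, send a multiset to its support. The last claim is the observer construction of \cite[Theorem III.8]{PAAJ}. For a word $w$, let $S_w\neq\emptyset$ be the set of endpoints of the paths labeled by $w$. Each $(S_w,S_{wi},i)$ is an edge of $\cG_{\max}$. Hence the collection of all the sets $S_w$ is a node of $(\cG_{\max})_{\min}$ with a loop of every label.
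\end{proof}

\begin{exmp}[Three test graphs]\label{ex:tests}
Let $M=2$, and let $\cG_0$ have one node with both loops. On the nodes $\{1,2\}$, let $\cG_{sw}$ have the edges $(1,2,1)$, $(2,1,1)$, $(1,1,2)$, $(2,2,2)$. Let $\cG_{db}$ have the edges $(a,i,i)$ and $\cG_{db}^\top$ the edges $(i,a,i)$, for $a,i\in\{1,2\}$. The table shows when $L_\tau(\cG)$ simulates $\cG_0$.
\[
\begin{array}{c|ccccc}
 &\ty{triv}&\ty{sum}&\ty{max}&\ty{min}&\ty{full}\\ \hline
\cG_{sw}&\text{no}&\text{yes}&\text{yes}&\text{yes}&\text{yes}\\
\cG_{db}^\top&\text{no}&\text{no}&\text{yes}&\text{no}&\text{yes}\\
\cG_{db}&\text{no}&\text{no}&\text{no}&\text{yes}&\text{yes}
\end{array}
\]
The node $\{1,2\}$ gives the positive answers in the three middle columns. No node of $\cG_{sw}$ has both loops, no node of $\cG_{db}$ receives both labels, and no node of $\cG_{db}^\top$ sends both. With Lemma~\ref{lem:chain}, this gives the other entries. Thus the five lifts define five different relations.\hfill$\triangle$
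\end{exmp}

\section{Natural Operations and Their Lifts}\label{sec:operations}

Sums, maxima and minima yield valid lifts because they can be applied to both sides of several Lyapunov inequalities. We take this property as a definition.

\begin{defn}[Natural operation]
A \emph{natural operation} of arity $k$ on a template $\cV$ is a family of maps $F:\cV_n^k\to\cV_n$, $n\geq1$, such that for all $V\in\cV_n^k$, $V'\in\cV_{n'}^k$ and $A\in\cL$,
\begin{equation}\label{eq:natural}
\left[\,A:V_j\to V_j'\ \text{ for all } j\,\right]\quad\Longrightarrow\quad A:F(V)\to F(V').
\end{equation}
Its \emph{trace} is the function $f:\R^k\to\R$ defined by $F(e^{u_1}|\cdot|,\dots,e^{u_k}|\cdot|)=e^{f(u)}|\cdot|$.
\end{defn}

From now on, ``operation'' means natural operation. We will see that every trace is \emph{topical}: it is nondecreasing and satisfies $f(u+c\one)=f(u)+c$. Topical functions are $1$-Lipschitz for $\|\cdot\|_\infty$. In the general setting, every topical $f$ is the trace of the \emph{pointwise} operation $V\mapsto\exp f(\log V)$ on $\cH$. Operations that are not pointwise include infimal convolution and inverse summation on norms, and the matrix geometric mean on quadratic forms.

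The \emph{dual} of a topical function is $f^*(u):=-f(-u)$. For $q>0$, we call $f$ \emph{$q$-concave} if
\begin{equation}\label{eq:phi}
\varphi(x)~:=~\exp\left(q\,f(q^{-1}\log x)\right)
\end{equation}
is concave on $\R^k_{>0}$.

\begin{defn}[Type]\label{def:type}
A set of topical functions satisfies condition $(C)$ if there is one $q>0$ for which all its members are $q$-concave. It satisfies $(C^*)$ if the set of their duals satisfies $(C)$. Its \emph{type} is $\ty{triv}$ if every member has the form $u\mapsto u_j+c$. Otherwise its type is given by the table
\[
\begin{array}{c|cc}
 &(C^*)\text{ holds}&(C^*)\text{ fails}\\ \hline
(C)\text{ holds}&\ty{sum}&\ty{min}\\
(C)\text{ fails}&\ty{max}&\ty{full}
\end{array}
\]
The type of a family of operations is the type of the set of their traces.
\end{defn}

In the main theorem, $\cU$ is only the domain on which the operations are defined. It may consist, for example, of all homogeneous functions, all norms or all quadratic forms.

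\begin{thm}[Classification of closure properties]\label{thm:main}
Let $\cU$ be a template that contains, for some $p\in[1,\infty]$, all weighted $\ell^p$ norms. Let $\cO$ be any family of natural operations on $\cU$, and let $\tau$ be its type. For a path-complete graph $\cG$ and a strongly connected graph $\tG$ on $\M$, the following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $L_\tau(\cG)$ simulates $\tG$.
\item $\cG\le_\cV\tG$ for every template $\cV\subseteq\cU$ closed under $\cO$.
\item $\rho_{\cV,\tG}(\cA)\le\rho_{\cV,\cG}(\cA)$ for every such template and every system $\cA$.
\end{enumerate}
\end{thm}

The characterizations of \cite{PJ,DDJ22,DDJ23}, which are stated for general templates and dynamics, correspond to the four families $\emptyset$, $\{\max\}$, $\{\min\}$ and $\{+\}$.

\begin{exmp}\label{ex:operations}
A concave topical function is $q$-concave for every $q$, because the function~\eqref{eq:phi} is then an infimum of multiples of weighted geometric means. Therefore convex traces satisfy $(C^*)$.
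\begin{enumerate}[label=(\alph*)]
\item The operation $(V^p+W^p)^{1/p}$, $p>0$, has a convex and $p$-concave trace, so its type is $\ty{sum}$. The same type is obtained for inverse summation, whose trace is dual to that of the sum, and for the pointwise and matrix geometric means, whose trace is linear.
\item Infimal convolution has trace $\min$ and type $\ty{min}$. Together with (a), this accounts for the lifts found for copositive norms in \cite{DDJ}.
\item Smoothness does not determine the type. Let $f(u)=\mathbb{E}\max\{u_1+\zeta,u_2\}$, where $\zeta$ is a standard Gaussian variable with distribution function $\Phi$. This function is convex, real analytic and strictly increasing in each variable. Differentiating~\eqref{eq:phi} twice shows that $q$-concavity requires $\Phi'\le q\,\Phi(1-\Phi)$, which fails at infinity for every $q$. The type is therefore $\ty{max}$.\hfill$\triangle$
\end{enumerate}
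\end{exmp}

The next four subsections prove Theorem~\ref{thm:main}.

\subsection{Clones of operations}

\begin{lem}\label{lem:basic}
Let $F$ be an operation with trace $f$, and let $V,V'\in\cV_n^k$ and $u\in\R^k$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda>0$ and $V'_j\le\lambda V_j$ for all $j$, then $F(V')\le\lambda F(V)$. Thus $F$ is monotone, positively homogeneous and nonexpansive, and $f$ is topical.
\item If $V_j(x)\le e^{u_j}$ for all $j$ at some point $x$, then $F(V)(x)\le e^{f(u)}$.
\item If a row vector $\xi\in\cL$ satisfies $V_j(x)\ge e^{u_j}|\xi x|$ for all $j$ and $x$, then $F(V)(x)\ge e^{f(u)}|\xi x|$ for all $x$. Consequently, if $N\in\cH_n$ is a norm and $V_j\ge e^{u_j}N$ for all $j$, then $F(V)\ge e^{f(u)}N$.
\end{enumerate}
\end{lem}
\begin{proof}
Apply~\eqref{eq:natural} to $\lambda^{-1}\mathrm{Id}:V_j\to V_j'$, to the column $x:e^{u_j}|\cdot|\to V_j$, and to the row $\xi:V_j\to e^{u_j}|\cdot|$. For the last claim, let $\xi$ support $N$ at a given point $x$. In the positive setting, $x$ and this supporting functional may be replaced by their entrywise absolute values.
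\end{proof}

A \emph{clone} on $\cV$ is a set $\cC$ of operations that contains the projections $V\mapsto V_j$, is stable under positive scaling and composition, and is closed in each arity for the topology of pointwise convergence. All the operations on $\cV$ form a clone $\Op(\cV)$, and every family of operations generates a smallest clone. We write $\cC_k^0$ for the set of $k$-ary members of $\cC$ with $f(0)=0$, and $\tr\cC$ for the set of all traces. Similarly, a \emph{scalar clone} is a set of topical functions that contains the coordinate functions and is stable under addition of constants, composition and pointwise limits.

\begin{lem}\label{lem:clone}
Let $\cC$ be a clone on $\cV$.
\begin{enumerate}[label=(\alph*)]
\item Each $\cC_k^0$ is compact, and $\tr\cC$ is a scalar clone.
\item If $\cC$ is generated by $\cO$, then $\cC$ and $\cO$ have the same type.
\item There is $P\in\cC_1^0$ such that $Q\circ P=P$ for all $Q\in\cC_1^0$.
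\end{enumerate}
\end{lem}
\begin{proof}
(a) Fix $V\in\cV_n^k$, and choose $\alpha,\beta>0$ with $\alpha\|\cdot\|_2\le V_j\le\beta\|\cdot\|_2$. By Lemma~\ref{lem:basic}, all the functions $F(V)$ with $F\in\cC_k^0$ obey the same bounds. They are also equicontinuous on the unit sphere. In the positive setting this holds because they are norms. In the general setting, fix $\eta>0$. All orthogonal matrices $U$ close enough to the identity satisfy $e^{-\eta}U:V_j\to V_j$ for all $j$. Then $F(V)(Ux)\le e^\eta F(V)(x)$ for all $F$, and any two sufficiently close unit vectors are related by such a $U$. The theorems of Arzel\`a--Ascoli and Tychonoff now show that $\cC_k^0$ is compact.

Taking the trace is continuous, commutes with composition, and turns scaling into addition of a constant. Hence $\tr\cC$ is a scalar clone; its closedness follows from the compactness of $\cC_k^0$.

(b) For fixed $q$, the $q$-concave topical functions form a scalar clone, since nondecreasing concave functions are stable under composition and limits. Their duals form a scalar clone too, and so do the functions $u_j+c$. The operations whose traces lie in a given scalar clone form a clone. Each defining condition of the type therefore holds for $\cO$ if and only if it holds for $\cC$.

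(c) By Lemma~\ref{lem:basic}(b), every $Q\in\cC_1^0$ satisfies $Q(V)\le V$. By monotonicity, $Q_1\circ\dots\circ Q_m\le Q_j$ for each $j$. Compactness gives $P\in\cC_1^0$ lying below every member of $\cC^0_1$. Then $P\le Q\circ P\le P$.
\end{proof}

Call $W\in\cV_n$ \emph{reduced} if $P(W)=W$. Every function $P(V)$ is reduced, and so is every norm in $\cV$, by Lemma~\ref{lem:basic}(c). Let $F\in\cC$ have trace $f$. The map $V\mapsto e^{-f(u)}F(e^{u_1}V,\dots,e^{u_k}V)$ belongs to $\cC_1^0$, so
\begin{equation}\label{eq:ray}
F(e^{u_1}W,\dots,e^{u_k}W)~=~e^{f(u)}W\qquad\text{for every reduced $W$.}
\end{equation}
This identity carries information from dimension one to all dimensions.

\subsection{A dichotomy in dimension one}

\begin{prop}\label{prop:dichotomy}
A scalar clone $\cT$ contains the binary function $\max$ if and only if it fails $(C)$. It contains $\min$ if and only if it fails $(C^*)$.
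\end{prop}
\begin{proof}
The second assertion is the first one applied to the duals. The function $\max$ is not $q$-concave for any $q$. We therefore assume $\max\notin\cT$ and prove $(C)$.

\emph{Step 1: measuring the failure of the maximum.} For $\kappa>0$, define
\[
\omega_\kappa(a,b)~:=~\inf\left\{h(0,0)\mid h\in\cT\text{ binary},\ h(0,-\kappa)\ge a,\ h(-\kappa,0)\ge b\right\}.
\]
This is a finite topical function, and $\omega_\kappa\ge\max$. The two coordinate functions give $\omega_\kappa(0,-\kappa)=\omega_\kappa(-\kappa,0)=0$. Hence
\begin{equation}\label{eq:tails}
\omega_\kappa(a,b)=\max\{a,b\}\qquad\text{when }|a-b|\ge\kappa.
\end{equation}
Suppose that $\omega_\kappa(0,0)=0$ for all $\kappa$. Choose $h_\kappa$ feasible for $(0,0)$ with $h_\kappa(0,0)\le1/\kappa$. By monotonicity, $0\le h_\kappa-\max\le1/\kappa$ on the strip $|a-b|\le\kappa$. Letting $\kappa\to\infty$ gives $\max\in\cT$, a contradiction. We may thus fix $\kappa$ such that $\omega:=\omega_\kappa$ satisfies $\omega(0,0)>0$.

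\emph{Step 2: an inequality for the whole clone.} Let $\cM$ be the set of binary topical functions $\mu$ such that
\begin{equation}\label{eq:dominance}
\mu(f(u),f(v))~\le~f\big(\mu(u_1,v_1),\dots,\mu(u_k,v_k)\big)
\end{equation}
for all $f\in\cT$, of any arity $k$, and all $u,v\in\R^k$. We claim that $\omega\in\cM$. Choose $h_j$ feasible and $\varepsilon$-optimal in the definition of $\omega(u_j,v_j)$. Then $f(h_1,\dots,h_k)\in\cT$ is feasible for the pair $(f(u),f(v))$. Its value at $(0,0)$ is at most $f\big((\omega(u_j,v_j))_j\big)+\varepsilon$, which proves the claim.

The set $\cM$ contains the two coordinate functions and is stable under translation of the arguments and of the value. If it contains $\mu,\nu,\nu'$, then it contains $\mu(\nu,\nu')$: apply~\eqref{eq:dominance} first to $\nu$ and $\nu'$, and then to $\mu$.

\emph{Step 3: comparison with a power mean.} Fix $q>(\log2)/\omega(0,0)$, and for $\lambda\in[0,1]$ put
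\[
\psi_\lambda(a,b)~:=~q^{-1}\log\left(\lambda e^{qa}+(1-\lambda)e^{qb}\right).
\]
The difference $\omega(a,b)-q^{-1}\log(e^{qa}+e^{qb})$ is a continuous function of $a-b$. It is positive when $a=b$, and negative when $|a-b|\ge\kappa$ by~\eqref{eq:tails}. It therefore attains its global maximum at some $(a_0,b_0)$. This means that
\[
\mu_0(a,b):=\omega(a+a_0,b+b_0)-\omega(a_0,b_0)~\le~\psi_\theta(a,b),\qquad \theta:=\frac{e^{qa_0}}{e^{qa_0}+e^{qb_0}}\in(0,1).
\]
Let $\Theta$ be the set of $\lambda\in[0,1]$ for which some $\mu\in\cM$ satisfies $\mu(0,0)=0$ and $\mu\le\psi_\lambda$. It contains $0$ and $1$. We have $\mu_0\in\cM$ and $\psi_\theta(\psi_\lambda,\psi_{\lambda'})=\psi_{\theta\lambda+(1-\theta)\lambda'}$. Thus $\theta\lambda+(1-\theta)\lambda'\in\Theta$ whenever $\lambda,\lambda'\in\Theta$, and so $\Theta$ is dense in $[0,1]$.

\emph{Step 4: concavity.} Let $f\in\cT$ and $f(u)=f(v)=0$. For $\lambda\in\Theta$, inequality~\eqref{eq:dominance} gives $f\big((\psi_\lambda(u_j,v_j))_j\big)\ge0$. By continuity this holds for all $\lambda\in[0,1]$. In terms of~\eqref{eq:phi},
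\[
\varphi(x)=\varphi(y)=1\quad\Longrightarrow\quad\varphi(\lambda x+(1-\lambda)y)\ge1.
\]
Since $\varphi$ is positive and homogeneous of degree one, it is superadditive, and hence concave. The number $q$ does not depend on $f$.
\end{proof}

\begin{lem}\label{lem:derivative}
Let $\cT$ be a scalar clone.
\begin{enumerate}[label=(\alph*)]
\item Under $(C)$, each $f\in\cT$ has one-sided directional derivatives $f'(u;w)$, and they are concave in $w$. Under $(C^*)$, they exist and are convex in $w$.
\item If $\cT$ has type $\ty{sum}$, then for each $m\geq1$ it contains an $m$-ary function $h$ with $h(0)=0$ and $\min_j u_j<h(u)<\max_j u_j$ for all nonconstant $u$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The concave function $\varphi$ in~\eqref{eq:phi} is locally Lipschitz and has concave directional derivatives. With $x=e^{qu}$, we have $f'(u;w)=\varphi'\big(x;(x_jw_j)_j\big)/\varphi(x)$. The second claim follows by duality.

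(b) Take $f\in\cT$ that is not of the form $u_j+c$. By (a), its directional derivatives are linear. The same is then true of the concave function $\varphi$, so $\varphi$ and $f$ are continuously differentiable \cite[Theorems 25.2 and 25.5]{Roc}. The gradient of a topical function is a probability vector. If it were everywhere a basis vector, it would be constant by continuity, which is excluded. Hence $0<\partial_jf(u^0)<1$ for some $j$ and $u^0$. The function
\[
g(a,b)~:=~f\big(u^0+a\be_j+b(\one-\be_j)\big)-f(u^0)
\]
belongs to $\cT$. Both $g(t,0)$ and $t-g(t,0)$ are nondecreasing, vanish at $0$, and have positive derivative there. Thus $g(a,b)$ lies strictly between $a$ and $b$ when $a\ne b$. The functions $h_1(u)=u$ and $h_m(u)=g(h_{m-1}(u_1,\dots,u_{m-1}),u_m)$ have the required property, by induction.
\end{proof}

\subsection{Validity of the lifts}

\begin{prop}\label{prop:valid}
Let $\cC$ be a clone of type $\tau$ on a template $\cV$, and let $\cG$ be a graph.
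\begin{enumerate}[label=(\alph*)]
\item If $\max\in\tr\cC$, then $\cV$ contains the pointwise maximum of any finitely many reduced functions, and $\cG\le_\cV\cG_{\max}$.
\item If $\min\in\tr\cC$, then $\cG\le_\cV\cG_{\min}$. If moreover $\cV$ consists of norms, it is closed under infimal convolution.
\item If $\tau=\ty{sum}$, then $\cC$ contains a symmetric operation of every arity, and $\cG\le_\cV\cG^\oplus$.
\end{enumerate}
In all cases, $\cG\le_\cV L_\tau(\cG)$.
\end{prop}
\begin{proof}
Let $(V_s)_{s\in S}$ be admissible for $\cG$ and $\cA$. By naturality, $(P(V_s))_s$ is admissible too, so we assume that each $V_s$ is reduced.

(a) By composition, some $F\in\cC$ has trace $\max\{u_1,\dots,u_k\}$. Let $W_1,\dots,W_k$ be reduced and fix $j$. Choose $u$ with $u_j=0$ and $W_l\ge e^{u_l}W_j$ for all $l$. By~\eqref{eq:ray}, $F(W)\ge W_j$. With Lemma~\ref{lem:basic}(b), this gives $F(W)=\max_jW_j$. The functions $\max_{s\in X}V_s$ thus belong to $\cV$, and they are admissible for $\cG_{\max}$ by the definition of its edges.

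(b) Let $F\in\cC$ have trace $\min\{u_1,\dots,u_k\}$, and put $\bigwedge_jW_j:=P(F(W))$ for reduced $W_1,\dots,W_k$. By Lemma~\ref{lem:basic}(b), this is a reduced minorant of all the $W_j$. Any other reduced minorant $W'$ satisfies
\[
W'=P(F(W',\dots,W'))\le\textstyle\bigwedge_jW_j.
\]
So $\bigwedge_jW_j$ is the greatest reduced minorant. It depends only on the set $\{W_1,\dots,W_k\}$ and decreases when this set grows. For an edge $(X,Y,i)$ of $\cG_{\min}$, choose $b(a)\in Y$ with $(a,b(a),i)\in E$ for each $a\in X$. Naturality gives
\[
\Big(\bigwedge_{b\in Y}V_b\Big)(A_ix)~\le~\Big(\bigwedge_{a\in X}V_{b(a)}\Big)(A_ix)~\le~\Big(\bigwedge_{a\in X}V_a\Big)(x).
\]
If $\cV$ consists of norms, then $P$ is the identity. Lemma~\ref{lem:basic}(c) then shows that $F(W)$ is the greatest norm in $\cH_n$ below all the $W_j$, which is their infimal convolution.

(c) Fix $T$, and a nonempty finite set $Z\subseteq\bigcup_n\cV_n^T$ that is invariant under permutations of the $T$ entries. The set
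\[
K_0~:=~\left\{\big(P(F(z))\big)_{z\in Z}\mid F\in\cC_T^0\right\}
\]
is compact for the metric $\dist(y,y'):=\max_z\dist(y_z,y'_z)$. A permutation $\pi$ of $\langle T\rangle$ acts on $K_0$ by the isometry $(\pi y)_z:=y_{z\circ\pi}$. An operation $H\in\cC_m^0$ acts on $K_0$ by
\[
\widehat H(y^1,\dots,y^m)_z~:=~P\big(H(y^1_z,\dots,y^m_z)\big).
\]
Let $h$ be the trace of $H$. Monotonicity and~\eqref{eq:ray} show that, for $y\in K_0$ and $\delta\in\R^m$,
\begin{equation}\label{eq:center}
\left[\,\dist(y^j,y)\le\delta_j\ \text{ for all }j\,\right]\quad\Longrightarrow\quad \dist\big(\widehat H(y^1,\dots,y^m),y\big)\le\max\{h(\delta),h^*(\delta)\}.
\end{equation}
By Zorn's lemma, there is a minimal nonempty closed set $K\subseteq K_0$ that is stable under all permutations and all the maps $\widehat H$. We show that $K$ is a single point.

Suppose that its diameter $\Delta$ is positive. Choose a $(\Delta/2)$-net $y^1,\dots,y^m$ of $K$, and $H\in\cC_m^0$ whose trace $h$ is given by Lemma~\ref{lem:derivative}(b). Put $\delta^j:=\Delta\one-(\Delta/2)\be_j$. Then
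\[
r~:=~\max_j\,\max\{h(\delta^j),h^*(\delta^j)\}~<~\Delta.
\]
By~\eqref{eq:center}, the point $\widehat H(y^1,\dots,y^m)$ belongs to
\[
K'~:=~\{y'\in K\mid\dist(y',y)\le r\text{ for all }y\in K\}.
\]
The set $K'$ is closed. It is stable under permutations, since these are isometries of $K$ onto itself. It is stable under all operations, by~\eqref{eq:center} with $\delta=r\one$. Minimality gives $K'=K$, and hence $\Delta\le r$, a contradiction.

The unique point of $K$ is fixed by all permutations. In other words, some member of $\cC_T^0$ is symmetric on $Z$. This is a closed condition and $Z$ was arbitrary, so compactness gives a symmetric $\Sigma_T\in\cC_T^0$. Assign $\Sigma_T(V_{a_1},\dots,V_{a_T})$ to the multiset $\{a_1,\dots,a_T\}$. This is well defined by symmetry, and admissible for $\cG^{\oplus T}$ by naturality.

The final assertion follows from Proposition~\ref{prop:dichotomy}. For $\tau=\ty{full}$, apply (a) to $\cG$ and then (b) to $\cG_{\max}$.
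\end{proof}

\subsection{Necessity of simulation}

Fix $\cG=(S,E)$ and $\tG=(\tS,\tE)$. For $u,v\in\R^S$, write $u\to_iv$ if $v_b\le u_a$ for all $(a,b,i)\in E$. A \emph{scalar certificate} is a family $(f_t)_{t\in\tS}$ of topical functions on $\R^S$ such that
\begin{equation}\label{eq:certificate}
(c,d,i)\in\tE\ \text{ and }\ u\to_iv\quad\Longrightarrow\quad f_d(v)\le f_c(u).
\end{equation}

\begin{prop}\label{prop:certificate}
Let $\cG$ be path-complete and $\tG$ strongly connected. If a scalar clone of type $\tau$ contains a scalar certificate, then $L_\tau(\cG)$ simulates $\tG$.
\end{prop}
\begin{proof}
The case $\tau=\ty{full}$ is Lemma~\ref{lem:chain}. In the other cases, take $u=v=0$ in~\eqref{eq:certificate}. By strong connectivity, $f_t(0)$ does not depend on $t$. The directional derivatives $D_t:=f_t'(0;\cdot)$, which exist by Lemma~\ref{lem:derivative}, therefore satisfy~\eqref{eq:certificate} as well. They are positively homogeneous, and $D_t(\pm\one)=\pm1$. Denote by $\Pre_i$ and $\Post_i$ the sets of predecessors and successors along $i$-edges of $\cG$. For $Y\subseteq S$ and $a\in S$,
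\begin{equation}\label{eq:pairs}
\one_{\Pre_i(Y)}\to_i\one_Y\qquad\text{and}\qquad-\be_a\to_i-\one_{\Post_i(a)}.
\end{equation}
Below, $(c,d,i)$ is an arbitrary edge of $\tG$.

\emph{Type $\ty{triv}$.} Here $D_t(u)=u_{R(t)}$ for a map $R:\tS\to S$. If $(R(c),R(d),i)\notin E$, then $\one-\be_{R(c)}\to_i\be_{R(d)}$, and~\eqref{eq:certificate} gives $1\le0$. Hence $R$ is a simulation.

\emph{Type $\ty{max}$.} Each $D_t$ is subadditive, so $R(t):=\{s\mid D_t(\be_s)>0\}$ is nonempty. For $b\in R(d)$, the first relation in~\eqref{eq:pairs} gives
\[
0<D_d(\be_b)\le D_c(\one_{\Pre_i(b)})\le\sum_{a\in\Pre_i(b)}D_c(\be_a).
\]
Thus $b$ receives an $i$-edge from $R(c)$, as required.

\emph{Type $\ty{min}$.} Each $D_t$ is superadditive, so $R(t):=\{s\mid D_t(-\be_s)<0\}$ is nonempty. For $a\in R(c)$, the second relation gives
\[
\sum_{b\in\Post_i(a)}D_d(-\be_b)\le D_d(-\one_{\Post_i(a)})\le D_c(-\be_a)<0.
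\]
Thus $a$ sends an $i$-edge to $R(d)$.

\emph{Type $\ty{sum}$.} Each $D_t$ is linear, and is given by a probability vector $\pi_t$ on $S$. By~\eqref{eq:pairs},
\[
\pi_d(Y)\le\pi_c(\Pre_i(Y))\qquad\text{for all }(c,d,i)\in\tE\text{ and }Y\subseteq S.
\]
This linear system has rational coefficients, so it has a solution in rational probability vectors. Let $T$ be a common denominator, and let $R(t)$ contain $T\pi_t(s)$ copies of each $s$. The inequalities are Hall's condition for a perfect matching from $R(c)$ to $R(d)$ along $i$-edges. Hence $\cG^{\oplus T}$ simulates $\tG$.
\end{proof}

We obtain scalar certificates from diagonal norms and partial permutation matrices, a device also used in \cite{PAAJ,PJ}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Restricting $\cO$ to $\cV$ does not change the traces. So (1) implies (2), by Lemma~\ref{lem:clone}(b) and Proposition~\ref{prop:valid}. Clearly (2) implies (3).

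Assume (3), and let $\cC$ be the clone on $\cU$ generated by $\cO$. Enumerate the triples $(i_l,u^l,v^l)$, $l\geq1$, with $u^l,v^l$ rational and $u^l\to_{i_l}v^l$, starting with the $M$ triples $(i,0,0)$. Fix $m\ge M$. On $\R^{2m}$, let $V_s$ be the weighted $\ell^p$ norm with
\[
V_s(\be_{2l-1})=e^{u^l_s},\qquad V_s(\be_{2l})=e^{v^l_s}\qquad(l\le m),
\]
and put $A_i:=\sum_{l\le m,\ i_l=i}\be_{2l}\be_{2l-1}^\top$. The tuple $V=(V_s)_{s\in S}$ is admissible for $\cG$ and $\cA$.

Let $\cV_{2m}$ consist of the functions $F(V)$ with $F\in\cC$ of arity $|S|$, and let $\cV_n:=\cU_n$ for $n\ne2m$. The set $\cV_{2m}$ is the cone over a compact set, by Lemma~\ref{lem:clone}(a), and so it is closed. Thus $\cV$ is a template that is closed under $\cO$ and contains each $V_s$. By (3), there are $F_t\in\cC$ such that $(F_t(V))_{t\in\tS}$ is admissible for $\tG$ and $e^{-1/m}\cA$.

Let $f_t^m$ be the trace of $F_t$. Lemma~\ref{lem:basic}(b) and (c), applied to coordinate vectors and coordinate functionals, give
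\[
F_t(V)(\be_{2l-1})=e^{f^m_t(u^l)},\qquad F_t(V)(\be_{2l})=e^{f^m_t(v^l)}.
\]
Therefore $f^m_d(v^l)\le f^m_c(u^l)+1/m$ whenever $l\le m$ and $(c,d,i_l)\in\tE$. By strong connectivity, the numbers $f^m_t(0)$ differ by at most $|\tS|/m$. After subtracting a common constant, they are bounded. Since the $f_t^m$ are $1$-Lipschitz, they converge pointwise along a subsequence to functions $f_t\in\tr\cC$. These satisfy~\eqref{eq:certificate} for rational pairs, and hence for all pairs by continuity. Proposition~\ref{prop:certificate} gives (1).
\end{proof}

\section{Application to a Fixed Template}\label{sec:fixed}

Theorem~\ref{thm:main}, like the results of \cite{PJ,DDJ22,DDJ23}, quantifies over a class of templates. We now fix one template and construct its operations from its order relation.

\subsection{From comparisons to operations}

\begin{defn}[Standard template]
A template $\cV$ is \emph{standard} if it has the following properties.
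\begin{enumerate}[label=(S\arabic*)]
\item There is $p\in[1,\infty]$ such that $(x,x')\mapsto\|(V(x),V'(x'))\|_p$ belongs to $\cV_{n+n'}$ whenever $V\in\cV_n$ and $V'\in\cV_{n'}$.
\item If $W\in\cV_{n+n'}$, then $W(\cdot,0)\in\cV_n$ and $W(0,\cdot)\in\cV_{n'}$.
\item For each $n$ there is a finite set $\Omega_n\subset\cL$ of vectors of $\R^n$ such that, for all $\alpha,\beta>0$, the set
\[
K_n(\alpha,\beta)~:=~\{W\in\cV_n\mid W\ge\alpha\|\cdot\|_\infty,\ \ W\le\beta\text{ on }\Omega_n\}
\]
is compact.
\end{enumerate}
The \emph{type} of $\cV$ is the type of $\Op(\cV)$.
\end{defn}

Conditions (S1) and (S2) concern functions of disjoint groups of variables, so they give no way of combining two functions on the same space. Condition (S3) holds for every template of norms, with $\Omega_n$ the canonical basis. It also holds for every template of forms of a fixed degree, with $\Omega_n$ a finite set on which the values determine the form.

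A label is \emph{neutral} in a graph if its edges are exactly the loops at all the nodes. It represents a mode along which none of the Lyapunov functions increases. We write $\cG^+$ for the graph obtained from $\cG$ by adding two neutral labels $M+1$ and $M+2$. It is path-complete if $\cG$ is.

\begin{thm}[Classification of standard templates]\label{thm:fixed}
Let $\cV$ be a standard template of type $\tau$. For a path-complete graph $\cG$ and a strongly connected graph $\tG$ on $\M$, the following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $L_\tau(\cG)$ simulates $\tG$.
\item $\cG^+\le_\cV\tG^+$.
\item $\rho_{\cV,\tG^+}(\cA)\le\rho_{\cV,\cG^+}(\cA)$ for every system $\cA$ with $M+2$ modes.
\end{enumerate}
\end{thm}
\begin{proof}
By Definition~\ref{def:lifts}, $L_\tau(\cG^+)$ contains $L_\tau(\cG)^+$. Under (1) it therefore simulates $\tG^+$, and Proposition~\ref{prop:valid} gives (2). Clearly (2) implies (3). We now assume (3) and construct operations whose traces form a scalar certificate.

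Let $Z:=\bigcup_n\cV_n^S$. A \emph{test} is a quadruple $(i,B,z,z')$, with $i\in\langle M+1\rangle$ and $z,z'\in Z$, such that $B:z_a\to z'_b$ for every edge $(a,b,i)$ of $\cG^+$. An \emph{assignment} chooses functions $F_t(z)\in\cV_n$, for $t\in\tS$ and $z\in\cV_n^S$. It passes the test with tolerance $\eta\geq0$ if
\[
e^{-\eta}B:F_c(z)\to F_d(z')\qquad\text{for every edge $(c,d,i)$ of $\tG^+$.}
\]

\emph{Step 1: finitely many tests can be passed with any positive tolerance.} Consider tests $(i_l,B_l,z^l,z'^l)$, $l\le m$. Form a state space with $2m$ coordinate blocks. Test $l$ has a source block carrying the tuple $z^l$ and a target block carrying $z'^l$. For $s\in S$, let $V_s$ be the $\ell^p$ direct sum, over all blocks, of the $s$-th entries of the tuples carried. It belongs to $\cV$ by (S1).

For $i\le M+1$, let $A_i$ map the source block of each test $l$ with $i_l=i$ to its target block by $B_l$, and let it vanish on all other blocks. Let $A_{M+2}$ permute cyclically each group of blocks that carry the same tuple. These matrices are in $\cL$, and $(V_s)_s$ is admissible for $\cG^+$ and $\cA$.

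By (3), for each $\varepsilon>0$ some tuple $(W_t)_t$ in $\cV$ is admissible for $\tG^+$ and $e^{-\varepsilon}\cA$. The restriction of $W_t$ to each block is in $\cV$, by (S2). The inequality $W_t(A_{M+2}x)\le e^\varepsilon W_t(x)$ shows that its restrictions to two blocks carrying the same tuple are at distance at most $2m\varepsilon$. Define $F_t(z)$ as the restriction of $W_t$ to the first block carrying $z$. All $m$ tests are then passed with tolerance $(4m+1)\varepsilon$.

\emph{Step 2: the values can be kept in fixed compact sets.} Let $o\in\cV_1^S$ have all its entries equal to $|\cdot|$. For each $z\in\cV_n^S$, fix $\alpha_z,\beta_z>0$ such that all entries of $z$ lie in $K_n(\alpha_z,\beta_z)$. The set $K(z):=K_n(\alpha_z/2,2\beta_z)$ is nonempty and compact.

Given finitely many tests, add the tests $(i,1,o,o)$ for $i\le M$. For each tuple $z\in\cV_n^S$ that occurs, add also
\[
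(M+1,\ x/\beta_z,\ o,\ z)\quad(x\in\Omega_n),\qquad\qquad(M+1,\ \alpha_z\be_j^\top,\ z,\ o)\quad(j\le n).
\]
Apply Step 1 with a tolerance $\eta\le(\log2)/|\tS|$. Rescale the whole assignment so that $F_{t_0}(o)=|\cdot|$ for one node $t_0$. By strong connectivity, the tests $(i,1,o,o)$ give $\dist(F_t(o),|\cdot|)\le(|\tS|-1)\eta$ for all $t$. The other added tests then give $F_t(z)\in K(z)$. For the tuples that do not occur, choose $F_t(z)\in K(z)$ arbitrarily.

\emph{Step 3: passing to the limit.} In the compact space $\prod_{z\in Z}K(z)^{\tS}$, passing a given test with a given positive tolerance is a closed condition. By Step 2, any finitely many such conditions can be met together. Hence one assignment passes all tests with tolerance $0$.

The tests with label $M+1$ say exactly that each $F_t$ satisfies~\eqref{eq:natural}, so $F_t\in\Op(\cV)$. If $i\le M$ and $u\to_iv$, then $\big(i,1,(e^{u_s}|\cdot|)_s,(e^{v_s}|\cdot|)_s\big)$ is a test. The traces of the $F_t$ thus satisfy~\eqref{eq:certificate}, and Proposition~\ref{prop:certificate} gives (1).
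\end{proof}

\begin{rem}\label{rem:neutral}
The theorem is false if no neutral labels are added. Let $(V_1,V_2)$ be quadratic norms admissible for $\cG_{db}$ and $\cA$, and put $W_i(x)^2:=V_i(A_ix)^2+\varepsilon\|x\|_2^2$. Then $W_a(A_ix)^2\le(1+O(\varepsilon))W_i(x)^2$ for all $a$ and $i$. Hence $\rho_{\cV,\cG_{db}^\top}\le\rho_{\cV,\cG_{db}}$ for the quadratic template, whose type is $\ty{sum}$ (Example~\ref{ex:poly}). However, $\cG_{db}^\oplus$ does not simulate $\cG_{db}^\top$, because none of its nodes receives both labels. This known comparison comes from the composition lift \cite{DDJ,JJ}, which uses the matrices of the system and is not an operation on the template.\hfill$\triangle$
\end{rem}

\subsection{Consequences for lifts}

A \emph{lift} maps path-complete graphs to path-complete graphs on the same alphabet. It is \emph{valid} for $\cV$ if $\cG\le_\cV L(\cG)$ for every path-complete graph $\cG$ on every alphabet. The main theorem of \cite{DDJ} derives validity from closure. We obtain a converse, and a single graph with two nodes suffices to test each lift.

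\begin{cor}[Validity forces closure]\label{cor:converse}
Let $\cV$ be a standard template. In each row below, the three statements are equivalent.
\[
\begin{array}{l|l|l}
\text{the sum lift is valid}&\cG_{sw}^+\le_\cV\cG_0^+&\text{$\cV$ has an operation whose trace is not of the form }u_j+c\\[2pt]
\text{the max lift is valid}&(\cG_{db}^\top)^+\le_\cV\cG_0^+&\text{$\cV$ has an operation with trace }\max\\[2pt]
\text{the min lift is valid}&\cG_{db}^+\le_\cV\cG_0^+&\text{$\cV$ has an operation with trace }\min
\end{array}
\]
Suppose moreover that $\cV$ consists of norms. Then the second row holds if and only if $\cV$ is closed under pointwise maximum, and the third if and only if it is closed under infimal convolution. All path-complete graphs on each alphabet are equivalent for $\le_\cV$ if and only if $\cV$ has both closure properties.
\end{cor}
\begin{proof}
In each row, the first statement implies the second, since the node $\{1,2\}$ of the lifted graph has all four loops. The second implies the third by Theorem~\ref{thm:fixed}, Example~\ref{ex:tests} and Proposition~\ref{prop:dichotomy}. The third implies the first by Proposition~\ref{prop:valid}, together with Lemma~\ref{lem:chain} for the sum lift.

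Norms are reduced, so Proposition~\ref{prop:valid}(a) and (b) give the two closure properties. Conversely, maximum and infimal convolution are operations with traces $\max$ and $\min$. If all graphs are equivalent, the last two rows hold. If these rows hold, the type is $\ty{full}$, and Lemma~\ref{lem:chain} shows that all graphs are equivalent.
\end{proof}

Call a lift $L$ \emph{static} if $L(\cG^+)$ simulates $L(\cG)^+$ for every path-complete $\cG$. This holds whenever adding neutral labels to $\cG$ keeps the nodes and edges of $L(\cG)$ and puts the new loops on every node. The $T$-sum, max and min lifts are static. The definition refers to no operation on functions.

\begin{cor}[There are no other static lifts]\label{cor:lifts}
Let $\cV$ be a standard template of type $\tau$, and let $L$ be a static lift whose values are finite graphs. Then $L$ is valid for $\cV$ if and only if, for every path-complete $\cG$, each strongly connected component of $L(\cG)$ is simulated by $L_\tau(\cG)$.
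\end{cor}
\begin{proof}
If $L$ is valid and $\tG$ is such a component, then $\cG^+\le_\cV L(\cG^+)\le_\cV L(\cG)^+\le_\cV\tG^+$, and Theorem~\ref{thm:fixed} applies. Conversely, Proposition~\ref{prop:valid} turns an admissible tuple for $\cG$ into one for each component. Take the components in topological order and multiply the functions of each by a sufficiently small constant. This enforces the edges between components.
\end{proof}

\begin{cor}[Complexity]\label{cor:complexity}
Fix a family as in Theorem~\ref{thm:main}, or a standard template, of type $\tau$. Given two strongly connected path-complete graphs, deciding the equivalent statements of the corresponding theorem is NP-complete if $\tau=\ty{triv}$, and takes polynomial time otherwise.
\end{cor}
\begin{proof}
Simulation is in NP. With one label, let $\cG$ be a triangle and $\tG$ a connected graph with at least one edge, all edges being taken in both directions. Simulation is then $3$-colorability of $\tG$.

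For $\ty{sum}$, one seeks probability vectors $\pi_t$ and, for each $(c,d,i)\in\tE$, nonnegative weights on the $i$-edges of $\cG$ with marginals $\pi_c$ and $\pi_d$. This is a linear program, of the kind used in \cite{PAAJ,DDJ23}. Clearing denominators turns a rational solution into a simulation, and normalizing a simulation gives a solution.

For $\ty{max}$ and $\ty{min}$, start from $R(t)=S$ and repeatedly delete an element that lacks a required predecessor or successor, respectively. An element used by a simulation is never deleted. So a simulation exists exactly when all the final sets are nonempty. For $\ty{full}$, the answer is always positive.
\end{proof}

\subsection{Examples}

All five types occur among standard templates.

\begin{exmp}[Copositive and general norms]
Primal copositive norms are standard with $p=1$. They are closed under infimal convolution and not under maximum, so their type is $\ty{min}$. Dual copositive norms are standard with $p=\infty$. They are closed under maximum, but the convex hull of two boxes need not be a box, so their type is $\ty{max}$. The template of all norms, which is the closure of the polyhedral norms, has type $\ty{full}$.\hfill$\triangle$
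\end{exmp}

\begin{exmp}[Quadratic forms and sums of squares]\label{ex:poly}
In the general setting, the positive definite forms of degree $2r$ that are sums of squares form a standard template with $p=2r$. Addition of forms shows that its type is not $\ty{triv}$. Consider the norms
\[
V_1(x)=(x_1^{2r}+2x_2^{2r})^{1/2r},\qquad V_2(x)=(2x_1^{2r}+x_2^{2r})^{1/2r}.
\]
No member of the template agrees with $V_1$ on one nonempty open set and with $V_2$ on another. By Proposition~\ref{prop:valid}(a), this rules out the trace $\max$. Suppose that $F$ has trace $\min$. For $x$ near $\be_1$, the gradient $\xi$ of $V_1$ at $x$ satisfies $|\xi y|\le\min\{V_1(y),V_2(y)\}$ for all $y$. Lemma~\ref{lem:basic} then gives $F(V_1,V_2)=V_1$ near $\be_1$. Likewise $F(V_1,V_2)=V_2$ near $\be_2$, which is impossible.

The type is thus $\ty{sum}$ in every degree. In particular, matrix geometric means, parallel sums and all other natural constructions on quadratic forms prove no comparison of strongly connected graphs that addition does not already prove.\hfill$\triangle$
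\end{exmp}

\begin{exmp}[A template of trivial type]
On $\R^2$, let $N_1(x)=\max\{|x_1|,1.1|x_2|\}$ and $N_2(x)=\max\{1.1|x_1|,|x_2|\}$. The $\ell^2$ direct sums of positive multiples of $|\cdot|$, $N_1$ and $N_2$ form a standard template. The pair $(N_1,N_2)$ is admissible for $\cG_{sw}$ and
\[
A_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad A_2=\frac1{1.1}\begin{bmatrix}1&0\\1&0\end{bmatrix}.
\]
A common Lyapunov function in the template would be invariant under $A_1$, and hence a multiple of $\|\cdot\|_2$. But $\|A_2\be_1\|_2>1$. The sum lift is therefore not valid, and the type is $\ty{triv}$.\hfill$\triangle$
\end{exmp}

\section{Conclusion}

For linear switching systems and closed cones of homogeneous functions, the sum, max and min lifts of \cite{DDJ} account for every natural closure property. A family of natural operations yields plain simulation, one of these three lifts, or the equivalence of all path-complete graphs. For a standard template, the same five cases describe the comparisons that survive two neutral modes, and the validity of each lift is equivalent to the existence of an operation.

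Two subjects lie outside this classification. The first is the order of a fixed template on graphs without neutral labels, where constructions that use the dynamics can give further comparisons (Remark~\ref{rem:neutral}). The second is the theory of non-homogeneous operations for nonlinear systems.

\end{document}
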